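\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{myRem}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Sharp Threshold for Trace Norm Completion of Incoherent Low-Rank Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each entry of an $n\times\cdots\times n$ tensor $\B$ of fixed order $N\ge3$ is observed with probability $p$, and the tensor is completed by minimizing $\|\X\|_*+\frac1{2\alpha}\|\X\|_F^2$, where $\|\X\|_*$ is the average trace norm of the unfoldings. We show that for large $n$ the random constraints act as a deterministic penalty $\sqrt p\,\|\B-\X\|_s$, where $\|\cdot\|_s$ is a normalized sum of the Frobenius norms of all slices. With high probability the two solutions differ by at most $n^{-c}\|\B\|_F$, provided that $np$, $\alpha/\|\B\|_F$ and the spikiness of $\B$ lie in $[n^{-c},n^c]$. Here $c>0$ is a small constant depending on $N$.

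For a $\mu$-incoherent tensor of multilinear rank at most $(r,\dots,r)$ with $\mu r\le n^c$, and for $\alpha$ between its largest unfolding singular value $\sigma_{\max}$ and $\infty$, we prove that exact recovery has a sharp threshold, given by an explicit convex program. The threshold is at most $(1+\sigma_{\max}/\alpha)^2\mu r/n$, and this value is attained. The bound contains no logarithm and no condition number. For bounded $\mu r$, the sum of trace norms therefore succeeds at sampling rates where the trace norm of each single unfolding fails. Above the threshold, and for finite $\alpha$, a linearized Bregman iteration converges linearly to the tensor.
\end{abstract}

\section{Introduction}

Tensor completion asks for a tensor $\B\in\mathbb R^{n\times\cdots\times n}$ of order $N$, given its entries on a set $\Omega$. The standard convex approach \cite{liu,gandy,tomioka10} minimizes
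\[
\|\X\|_*:=\frac1N\sum_{i=1}^N\|X_{(i)}\|_*,
\]
the average of the trace norms of the unfoldings, among all tensors that agree with the data. Following Lai and Yin \cite{lai}, Shi, Han, Zheng, Deng and Li \cite{shi} considered the augmented model, which for completion reads
\begin{equation}\label{eq:model}
\min_\X\{f(\X):\PO\X=\PO\B\},\qquad f(\X):=\|\X\|_*+\frac1{2\alpha}\|\X\|_F^2 .
\end{equation}
Here $\PO$ sets the entries outside $\Omega$ to zero. We allow $\alpha=\infty$, which is the original model.

The guarantees in \cite{shi} assume a null-space, restricted isometry or spherical section property of the sensing operator. They lead to the rule that $\alpha$ should be at least ten times the largest singular value of the unfoldings. The experiment that motivates \cite{shi} is a completion problem, however, and there all three conditions fail: one unobserved entry already gives a rank-one tensor in the null space. Stable recovery and a linearized Bregman method for tensors are left open in \cite{shi}.

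In this paper we determine what \eqref{eq:model} computes when $N\ge3$, $n$ is large, the entries of $\B$ are not too spiky, and each is observed independently with a probability $p$ near $1/n$. For a wide range of $\alpha$, the answer is the solution of the deterministic problem
\begin{equation}\label{eq:eff}
\min_\X\ f(\X)+\sqrt p\,\|\B-\X\|_s,\qquad
\|\X\|_s:=\frac1N\sum_{i=1}^N\sum_{a=1}^n\|\X_{x_i=a}\|_F ,
\end{equation}
where $\X_{x_i=a}$ is the slice whose $i$-th index equals $a$. For incoherent tensors of small rank we prove more: exact recovery begins at precisely the value of $p$ at which $\B$ becomes a minimizer of \eqref{eq:eff}.

\section{Notations}

The order $N\ge3$ is fixed. The letter $C$ denotes constants that depend only on $N$, and \emph{all probabilistic statements assume $n\ge n_0(N)$}. We put
\[
c=\frac1{25N(N+2)},\qquad \Gamma=n^c,\qquad L=\Gamma^{N+2}=n^{1/(25N)} .
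\]
Each index $x=(x_1,\dots,x_N)$ belongs to $\Omega$ independently with probability $p$. We write $\xi(x)=p^{-1}\mathbf 1_{x\in\Omega}-1$, and $\xi\A$ is the entrywise product.

The unfolding $X_{(i)}$ is the $n\times n^{N-1}$ matrix whose columns are the mode-$i$ fibers of $\X$. Its rows are the slices $\X_{x_i=a}$. The mode-$i$ product is $\times_i$, the spectral norm is $\|\cdot\|_2$, and the largest absolute entry is $\|\cdot\|_\infty$. Since the trace norm of a matrix is at most the sum of the norms of its rows,
\begin{equation}\label{eq:norms}
\|\X\|_F\le\|\X\|_*\le\|\X\|_s\le\sqrt n\,\|\X\|_F .
\end{equation}

The orthogonal projection onto a subspace $U$ is $P_U$, and $Q_U=I-P_U$. A \emph{product projection} is $\bP=P_1\otimes\cdots\otimes P_N$ with orthogonal projections $P_i$ on $\mathbb R^n$. With $P_{-i}=\bigotimes_{j\ne i}P_j$, the $i$-th unfolding of $\bP\X$ is $P_iX_{(i)}P_{-i}$. We set
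\[
\off_\bP(\X)=\frac1N\sum_{i=1}^N\|(I-P_i)X_{(i)}(I-P_{-i})\|_* .
\]
A \emph{mask} is a product projection $\bD$ in which each factor $D_i$ is diagonal and deletes at most $nL^{-5}$ coordinates.

We use two standard lemmas. The first follows by pairing $Y$ with the sum of the polar factors of the two blocks.

\begin{lem}\label{lem:pinch}
(Pinching). For a matrix $Y$ and orthogonal projections $P,P'$, one has $\|Y\|_*\ge\|PYP'\|_*+\|(I-P)Y(I-P')\|_*$. In particular, $\|\X\|_*\ge\|\bP\X\|_*+\off_\bP(\X)$.
\end{lem}

\begin{lem}\label{lem:tropp}
(\cite{tropp}, Theorems 4.1.1, 6.1.1 and 5.1.1). Let all matrices have at most $d\ge2$ rows and columns.
\begin{enumerate}
\item[(a)] Independent matrices $S_a$ satisfy $\E\|\sum_a(S_a-\E S_a)\|_2\le C(\log d\,\sum_a\E\|S_a\|_2^2)^{1/2}$.
\item[(b)] Let $W$ have independent centered entries bounded by $b$, whose variances sum to at most $b^2$ in every row and column. Then $\E\|W\|_2^4\le C(b\log d)^4$.
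\item[(c)] If $0\preceq S_a\preceq bI$ are independent and $\sum_a\E S_a=I$, then $\sum_aS_a\succeq I/2$ with probability at least $1-de^{-1/(8b)}$.
\end{enumerate}
\end{lem}

Part (a) is the matrix Khintchine inequality after symmetrization, (b) is the integrated matrix Bernstein inequality, and (c) is the matrix Chernoff bound.

\section{Motivations and contributions}

Any tensor $\X$ can be made feasible by adding $\PO(\B-\X)$. When $p$ is near $1/n$, this correction has negligible Frobenius norm. Its unfoldings are very wide and have almost orthogonal rows, so its trace norm is about $\sqrt p\,\|\B-\X\|_s$. This suggests \eqref{eq:eff}.

The difficulty is to exclude cheaper corrections. For one unfolding there is another way to fit the samples, namely to move each fiber inside a low-dimensional column space. The point of our proof is that such a correction is expensive in a second mode. We obtain three results.

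\begin{enumerate}
\item \emph{A deterministic equivalent} (Theorem~\ref{thm:equiv}). Suppose that $np$, $\alpha/\|\B\|_F$ and the spikiness $n^{N/2}\|\B\|_\infty/\|\B\|_F$ lie in $[n^{-c},n^c]$. Then with high probability the solutions of \eqref{eq:model} and \eqref{eq:eff} differ by at most $n^{-c}\|\B\|_F$. No rank assumption is made, so $\B$ may contain noise. Corollary~\ref{cor:stable} derives stable recovery.

\item \emph{A sharp threshold} (Theorem~\ref{thm:threshold}). Let $\B$ be $\mu$-incoherent with ranks $r_i\le r$, where $\mu r\le n^c$, and let $\sigma_{\max}\le\alpha\le\infty$. With high probability, recovery fails for $p\le(1-n^{-c})p^*$ and succeeds for $p\ge(1+n^{-c})p^*$. The number $p^*$ is given by a convex program, and
\[
\frac{r_1+\cdots+r_N}{N^2n}\ \le\ p^*\ \le\ \Big(1+\frac{\sigma_{\max}}\alpha\Big)^2\frac{\mu r}n .
\]
The upper bound is attained. So $(1+o(1))\mu rn^{N-1}$ entries suffice for the original model, and the rule $\alpha=10\sigma_{\max}$ of \cite{shi} costs a factor of exactly $1.21$ in the worst case.

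\item \emph{Linear convergence} (Theorem~\ref{thm:lb}). Above the threshold, and for finite $\alpha$, a linearized Bregman iteration started at zero converges to the tensor at an explicit linear rate.
\end{enumerate}

Tomioka, Hayashi and Kashima \cite{tomioka10} observed numerically a sharp threshold roughly proportional to the sum of the ranks. The strongest completion guarantee for this model that we know is due to Huang, Mu, Goldfarb and Wright \cite{huang}. It needs $\mu rn^{N-1}$ entries times a polylogarithmic factor, together with a mutual incoherence condition between the modes. For matrices, the logarithmic factors were reduced in \cite{ding} and brought to the optimal order in \cite{hariri,yan}, and finite $\alpha$ was treated in \cite{zhang}. One logarithm is necessary for matrices \cite{candestao}, so our bound cannot come from applying a matrix theorem to an unfolding.

For Gaussian measurements, the order $rn^{N-1}$ is sufficient \cite{tomioka11} and in the worst case necessary \cite{mu}. In that setting the sum of the norms is, in order, no better than the best single one \cite{mu,oymak}. Remark~\ref{rem:single} shows that completion behaves differently. Our results concern the model \eqref{eq:model}. Other methods, such as those of \cite{yuan,barak,potechin}, use far fewer entries under their own hypotheses.

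The appearance of a new term in \eqref{eq:eff} is analogous to the extra term of Cioranescu and Murat \cite{cm} for domains with many small holes. Two steps of our proofs are borrowed: the Kronecker square in Lemma~\ref{lem:noise} follows \cite{barak,hss}, and the injectivity on a tangent space in Lemma~\ref{lem:inj} follows \cite{candesrecht}.

\section{Tensor completion guarantees}

\subsection{The cost of fitting the samples}

We first bound the cost of the obvious correction.

\begin{lem}\label{lem:upper}
For a fixed tensor $\HH$, each of the inequalities
\[
\|\PO\HH\|_s\le\sqrt p\,\|\HH\|_s+n^{-1/4}\|\HH\|_F,\qquad \|\PO\HH\|_F\le n^{-1/4}\|\HH\|_F
\]
fails with probability at most $p\sqrt n$.
\end{lem}

\begin{IEEEproof}
Jensen's inequality gives $\E\|\PO\HH\|_s\le\sqrt p\,\|\HH\|_s$. Adding $x$ to $\Omega$ changes $\|\PO\HH\|_s$ by at most $|\HH(x)|$. By the Efron--Stein inequality its variance is at most $p\|\HH\|_F^2$, and Chebyshev's inequality gives the first claim. The second is Markov's inequality.
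\end{IEEEproof}

The next lemma says that, up to a small error, the sampling fluctuation pairs only with the high-rank part of a tensor. It uses $N\ge3$ and the trace norms of two different unfoldings.

Put $\tau=L^{4N+2}n^{-N/2}$. Call $\A$ \emph{$i$-admissible} if $\|\A\|_\infty\le\tau$ and every row of $A_{(i)}$ has norm at most $\sqrt p$.

\begin{lem}\label{lem:noise}
Let $np\ge1/L$, and let $\A$ be a fixed $i$-admissible tensor. With probability at least $1-1/(2NL)$,
\[
\ip{\xi\A}{\X}\le\|(I-P_i)X_{(i)}(I-P_{-i})\|_*+\frac CL\|\X\|_*
\]
for all $\X$ and all product projections whose factors have rank at most $R:=(N+1)L^3$.
\end{lem}

\begin{IEEEproof}
Let $\W=\xi\A$ and $b=L^{4N+3}n^{-1/2}$. The entries of $\W$ are independent and centered. They are bounded by $\tau/p\le b$, and their variances are at most $\tau^2/p\le b^2n^{2-N}$.

Fix a mode $j\ne i$. Let $W_a$ be the slice $\W_{x_j=a}$, written as an $n\times n^{N-2}$ matrix with row index $x_i$. These matrices are independent, and $\E\|W_a\|_2^4\le C(b\log n)^4$ by Lemma~\ref{lem:tropp}(b). Define $\zeta\ge0$ by
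\[
\zeta^2=b^2+\Big\|\sum_a(W_aW_a^\top-\E W_aW_a^\top)\Big\|_2+\Big\|\sum_a\big(W_a\otimes W_a-\E(W_a\otimes W_a)\big)\Big\|_2 .
\]
Lemma~\ref{lem:tropp}(a) gives $\E\zeta^2\le Cb^2\sqrt n\log^3n$. Since $L^{8N+12}\le L^{12N}=n^{12/25}$,
\[
\Pr(\zeta>L^{-5/2})\le CL^{8N+11}n^{-1/2}\log^3n\le\frac1{2NL}.
\]
From now on assume $\zeta\le L^{-5/2}$.

We have $W_{(i)}W_{(i)}^\top=\sum_aW_aW_a^\top$. The mean of this matrix is diagonal, with entries at most $1$ by admissibility. Hence
\begin{equation}\label{eq:one}
\|W_{(i)}\|_2\le1+\zeta .
\end{equation}
For unit vectors $v\in\mathbb R^n$ and $w\in\mathbb R^{n^{N-2}}$,
\[
\sum_a(v^\top W_aw)^2=(v\otimes v)^\top\Big(\sum_aW_a\otimes W_a\Big)(w\otimes w)\le\zeta^2,
\]
because the mean of the matrix in parentheses contributes at most $n\cdot b^2n^{2-N}\le b^2$. So contracting $\W$ with unit vectors in modes $i$ and $j$ always leaves a tensor of Frobenius norm at most $\zeta$. Summing squares over an orthonormal basis of the range of $P_i$, or of $P_j$, gives
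\begin{equation}\label{eq:cross}
\|(\W\times_iP_i)_{(j)}\|_2\le\sqrt R\,\zeta,\qquad
\|W_{(i)}P_{-i}\|_2\le\|(\W\times_jP_j)_{(i)}\|_2\le\sqrt R\,\zeta .
\end{equation}
Now split
\[
X_{(i)}=(I-P_i)X_{(i)}(I-P_{-i})+P_iX_{(i)}+(I-P_i)X_{(i)}P_{-i}.
\]
Bound the pairing of $W_{(i)}$ with the first term by \eqref{eq:one}. By \eqref{eq:cross}, the other two pairings are at most $\sqrt R\,\zeta\|X_{(j)}\|_*$ and $\sqrt R\,\zeta\|X_{(i)}\|_*$. Finally, $\sqrt R\,\zeta\le C/L$.
\end{IEEEproof}

We can now prove the matching lower bound. It is stated for a general function $g$, because we apply it both to $f$ and to a perturbed directional derivative of $f$.

\begin{thm}\label{thm:lower}
(Lower bound on the feasible set). Let $1/L\le np\le L$ and $\|\B\|_\infty\le Ln^{-N/2}$. Let $U_1,\dots,U_N\subseteq\mathbb R^n$ be subspaces of dimension at most $L$. Let $g$ be a fixed real-valued convex function such that, for all $\X$,
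\begin{enumerate}
\item[(G1)] $g(\X)\ge g(\bP\X)+\off_\bP(\X)$ whenever the range of each $P_i$ contains $U_i$;
\item[(G2)] $g(\bD\X)\le g(\X)+\|\X\|_*/L$ for every mask $\bD$.
\end{enumerate}
Put $v=\inf_\X\{g(\X)+\sqrt p\,\|\B-\X\|_s\}$. With probability at least $1-1/L$, every $\X$ with $\|\X\|_*\le1$ and $\PO\X=\PO\B$ satisfies $g(\X)\ge v-C/L$.
\end{thm}

\begin{IEEEproof}
\emph{Step 1: a low-rank part.} Given $\X$ with $\|\X\|_*\le1$, let $P_i$ project onto the span of $U_i$ and the left singular vectors of $X_{(i)}$ with singular value above $L^{-3}$. Its rank is at most $L+NL^3\le R$, and
\begin{equation}\label{eq:tail}
\|\X-\bP\X\|_F^2\le\sum_i\|(I-P_i)X_{(i)}\|_F^2\le L^{-3}\sum_i\|X_{(i)}\|_*\le NL^{-3}.
\end{equation}

\emph{Step 2: a deterministic multiplier with small entries.} Let $\mathfrak A$ be the compact convex set of averages $\frac1N\sum_i\A_i$ in which $\A_i$ is $i$-admissible. Let $\psi(\HH)=\max_{\A\in\mathfrak A}\ip\A\HH$. This is a norm that does not increase when entries are set to zero. Moreover,
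\begin{equation}\label{eq:psi}
\sqrt p\,\|\HH\|_s-\frac{np}\tau\|\HH\|_\infty\le\psi(\HH)\le\sqrt p\,\|\HH\|_s\le\sqrt L\,\|\HH\|_F .
\end{equation}
For the first inequality, build $\A_i$ from $H_{(i)}$ as follows. Rescale every row of norm greater than $\sqrt p\,\|\HH\|_\infty/\tau$ to norm $\sqrt p$, and replace the other rows by zero.

Take $\X$ and $\bP$ as in Step 1. Let $D_i$ delete the coordinates $a$ with $(P_i)_{aa}>RL^5/n$. Since $\operatorname{tr}P_i\le R$, this defines a mask $\bD$. The tensor $\X'=\bD\bP\X$ satisfies
\[
\|\X'\|_\infty\le(RL^5/n)^{N/2}\|\X\|_F\le CL^{4N}n^{-N/2}.
\]
The mask deletes at most $NL^{-5}n^N$ entries, so $\|\B-\bD\B\|_F^2\le NL^{-3}$. With \eqref{eq:tail} and \eqref{eq:psi} this yields
\[
\psi(\B-\X)\ge\psi(\bD\B-\bD\X)\ge\psi(\B-\X')-\frac CL\ge\sqrt p\,\|\B-\X'\|_s-\frac CL .
\]
Also $g(\X)\ge g(\bP\X)\ge g(\X')-1/L$ by (G1) and (G2). Thus $g(\X)+\psi(\B-\X)\ge v-C/L$ on the unit ball of $\|\cdot\|_*$. By the minimax theorem there is one $\A=\frac1N\sum_i\A_i\in\mathfrak A$, not depending on $\Omega$, with
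\begin{equation}\label{eq:mult}
g(\X)+\ip\A{\B-\X}\ge v-\frac CL\qquad\text{whenever }\|\X\|_*\le1 .
\end{equation}

\emph{Step 3: sampling the multiplier.} We have $\|\A\|_F^2\le np\le L$. So the centered variable $\ip{\xi\A}\B$ has variance at most $n\|\B\|_\infty^2\le L^2/n^2$. With probability at least $1-1/L$, it has absolute value at most $1/L$ and the conclusion of Lemma~\ref{lem:noise} holds for every $\A_i$.

On this event, let $\X$ be feasible with $\|\X\|_*\le1$, and take $\bP$ from Step 1. The tensor $\A+\xi\A$ is supported on $\Omega$, so it is orthogonal to $\B-\X$. Hence
\[
\ip\A{\B-\X}=\ip{\xi\A}\X-\ip{\xi\A}\B\le\off_\bP(\X)+\frac CL .
\]
By \eqref{eq:tail}, replacing $\X$ with $\bP\X$ on the left changes that side by at most $C/L$. Therefore (G1) gives
\[
g(\X)\ge g(\bP\X)+\ip\A{\B-\bP\X}-\frac CL .
\]
Since $\|\bP\X\|_*\le1$, inequality \eqref{eq:mult} finishes the proof.
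\end{IEEEproof}

\subsection{The deterministic equivalent}

\begin{thm}\label{thm:equiv}
(Deterministic equivalent of \eqref{eq:model}). Let $\B\ne0$ be a fixed tensor. Suppose that
\[
\|\B\|_\infty\le n^{c-N/2}\|\B\|_F,\qquad n^{-c}\le np\le n^c,\qquad n^{-c}\|\B\|_F\le\alpha\le\infty .
\]
With probability at least $1-n^{-c}$ the following hold.
\begin{enumerate}
\item[(a)] The optimal values of \eqref{eq:model} and \eqref{eq:eff} differ by at most $n^{-c}\|\B\|_F$.
\item[(b)] If also $\alpha\le n^c\|\B\|_F$, their unique solutions $\widehat\X$ and $\X^\star$ satisfy $\|\widehat\X-\X^\star\|_F\le n^{-c}\|\B\|_F$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Rescale $\B$ and $\alpha$ so that $\|\B\|_F=1$. Let $\widehat\X$ and $\X^\star$ be minimizers, and let $v^\star$ be the value of \eqref{eq:eff}. Comparison with $\X=0$ gives $\|\X^\star\|_F\le v^\star\le\sqrt\Gamma$.

The tensor $\widetilde\X=\X^\star+\PO(\B-\X^\star)$ is feasible, and
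\[
\|\widetilde\X\|_*\le\|\X^\star\|_*+\|\PO(\B-\X^\star)\|_s,\qquad
\|\widetilde\X\|_F^2\le\|\X^\star\|_F^2+\|\PO\B\|_F^2 .
\]
By Lemma~\ref{lem:upper}, with probability at least $1-3\Gamma/\sqrt n$,
\begin{equation}\label{eq:up}
f(\widehat\X)\le f(\widetilde\X)\le v^\star+1/L,\qquad \|\widetilde\X-\X^\star\|_F\le1/L .
\end{equation}
In particular $\|\widehat\X\|_*\le\Gamma$.

Apply Theorem~\ref{thm:lower} with the data $\B/\Gamma$, the subspaces $U_i=\{0\}$ and the function $g(\X)=f(\Gamma\X)/\Gamma$. Conditions (G1) and (G2) follow from Lemma~\ref{lem:pinch}, and $v=v^\star/\Gamma$. We obtain $f(\widehat\X)\ge v^\star-C\Gamma/L$. Since $L\ge\Gamma^5$, this proves (a).

If $\alpha\le\Gamma$, strong convexity on the feasible set gives
\[
\|\widetilde\X-\widehat\X\|_F^2\le2\alpha\big(f(\widetilde\X)-f(\widehat\X)\big)\le C\Gamma^2/L\le C\Gamma^{-3}.
\]
With \eqref{eq:up} this proves (b).
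\end{IEEEproof}

\begin{myRem}\label{rem:block}
Let $u_1,\dots,u_r$ be the normalized indicator vectors of disjoint sets of sizes $s_1,\dots,s_r$, and let $\B=\sum_l\sigma_lu_l^{\otimes N}$ with $\sigma_l>0$. For finite $\alpha$ the solution of \eqref{eq:eff} is
\[
\X^\star=\sum_l\min\{\sigma_l,\ \alpha(\sqrt{ps_l}-1)_+\}\,u_l^{\otimes N}.
\]
Indeed, $\sum_l\min\{\sqrt{ps_l},1+\sigma_l/\alpha\}u_l^{\otimes N}$ is a subgradient both of $f$ at $\X^\star$ and of $\sqrt p\,\|\cdot\|_s$ at $\B-\X^\star$. So a block is absent from $\X^\star$ until its fibers hold one sample on average. It then grows linearly in $\sqrt p$, and is complete at $ps_l=(1+\sigma_l/\alpha)^2$.
\end{myRem}

\subsection{The threshold for exact recovery}

Fix a tensor $\X^0\ne0$. Let $U_i$ and $V_i$ be the column and row spaces of $X^0_{(i)}$, and let $r_i=\dim U_i\le r$. Note that $V_i\subseteq\bigotimes_{j\ne i}U_j$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest nonzero singular values among all unfoldings. For $\mu\ge1$, we call $\X^0$ \emph{$\mu$-incoherent} if
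\[
(P_{U_i})_{aa}\le\mu r/n\qquad\text{for all }i\text{ and }a .
\]
We assume this throughout the subsection. No further incoherence condition is used.

Let $\Lambda_i$ be $\X^0/\alpha$ plus the refolded polar factor of $X^0_{(i)}$, and let $\Lambda=\frac1N\sum_i\Lambda_i$. All these tensors lie in $\bigotimes_jU_j$. By the usual formula for the subdifferential of the trace norm \cite{candesrecht}, the directional derivative of $f$ at $\X^0$ is
\[
f'(\HH)=\ip\Lambda\HH+h(\HH),\qquad h(\HH):=\frac1N\sum_i\|Q_{U_i}H_{(i)}Q_{V_i}\|_* .
\]

\begin{mydef}
(Critical rate). The critical rate $p^*$ of $\X^0$, and the rate $\bar p$, are given by
\[
\sqrt{p^*}=\max\{-f'(\HH):\|\HH\|_s\le1\},\qquad
\bar p=\Big(1+\frac{\sigma_{\max}}\alpha\Big)^2\frac{\mu r}n .
\]
\end{mydef}

The maximization is a convex program. By definition, $\X^0$ solves \eqref{eq:eff} with $\B=\X^0$ exactly when $p\ge p^*$.

\begin{lem}\label{lem:pstar}
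Every tensor $\HH$ satisfies
\begin{equation}\label{eq:basic}
|\ip\Lambda\HH|\le\sqrt{\bar p}\,\|\HH\|_s,\qquad \|\HH\|_F\le N\big(h(\HH)+\sqrt{\bar p}\,\|\HH\|_s\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:range}
\frac1n\max\Big\{1,\frac{r_1+\cdots+r_N}{N^2}\Big\}\le\frac{\|\Lambda\|_F^2}n\le p^*\le\bar p .
\end{equation}
If $n/(\mu r)$ is an integer, some $\mu$-incoherent tensor of rank $(r,\dots,r)$ has $p^*=\bar p$.
\end{lem}

\begin{IEEEproof}
The $i$-th unfolding of $\Lambda_i$ has columns in $U_i$ and spectral norm at most $1+\sigma_{\max}/\alpha$. Its rows therefore have norm at most $\sqrt{\bar p}$. This gives the first inequality in \eqref{eq:basic}, and hence $p^*\le\bar p$.

Since $V_1\subseteq\bigotimes_{j\ne1}U_j$, we have $\|H_{(1)}P_{V_1}\|_F\le\|P_{U_2}H_{(2)}\|_F$. Thus
\[
\|\HH\|_F\le\|Q_{U_1}H_{(1)}Q_{V_1}\|_F+\|P_{U_1}H_{(1)}\|_F+\|P_{U_2}H_{(2)}\|_F .
\]
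Expanding in rows gives $\|P_{U_i}H_{(i)}\|_F\le\sqrt{\mu r/n}\sum_a\|\HH_{x_i=a}\|_F$. The second inequality in \eqref{eq:basic} follows.

Since $h(\Lambda)=0$, the direction $-\Lambda$ gives $\sqrt{p^*}\ge\|\Lambda\|_F^2/\|\Lambda\|_s\ge\|\Lambda\|_F/\sqrt n$. From $\ip\Lambda{\X^0}\ge\|\X^0\|_F$ we get $\|\Lambda\|_F\ge1$. Next, $\Lambda_i=\X^0\times_iM_i$ for a positive semidefinite matrix $M_i$. Products in different modes commute, so $\ip{\Lambda_i}{\Lambda_j}\ge0$. Hence $N^2\|\Lambda\|_F^2\ge\sum_i\|\Lambda_i\|_F^2\ge\sum_ir_i$.

Finally, take the tensor of Remark~\ref{rem:block} with all $\sigma_l=\sigma$ and all $s_l=s=n/(\mu r)$. Then $-f'(-\X^0)=r\sigma(1+\sigma/\alpha)$ and $\|\X^0\|_s=r\sigma\sqrt s$, so $p^*\ge\bar p$.
\end{IEEEproof}

Theorem~\ref{thm:lower} has an error term. To obtain exact recovery from it, we show that $h$ controls the whole trace norm on the null space.

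\begin{lem}\label{lem:inj}
Let $\mu r\le n^c$ and $np\ge1$. With probability at least $1-1/n$, every $\HH$ with $\PO\HH=0$ satisfies
\[
\|\HH\|_*\le C(\mu r)^{(N+1)/2}(\log n)\,h(\HH).
\]
\end{lem}

\begin{IEEEproof}
Let $T_0=\bigotimes_jU_j$, and let $T_i$ consist of the tensors with $G_{(i)}=Q_{U_i}G_{(i)}P_{V_i}$. These $N+1$ spaces are mutually orthogonal, and the seminorm $h$ vanishes on their sum $T$. Write $\HH=\HH_T+\HH_\perp$ with $\HH_T\in T$ and $\HH_\perp\in T^\perp$.

The space $T^\perp$ is the orthogonal sum of two kinds of pieces. The first kind are the products of spaces $U_j$ or $U_j^\perp$ with at least two complements. The second kind are the spaces $U_i^\perp\otimes(\bigotimes_{j\ne i}U_j\ominus V_i)$. Each piece lies in $U_i^\perp\otimes V_i^\perp$ for some $i$, so $\|\HH_\perp\|_F\le Nh(\HH)$. For every $\G$, the matrix $G_{(i)}-Q_{U_i}G_{(i)}Q_{V_i}$ has rank at most $2r$, so
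\begin{equation}\label{eq:rank}
\|\G\|_*\le h(\G)+\sqrt{2r}\,\|\G\|_F .
\end{equation}
In particular $\|\HH_\perp\|_*\le C\sqrt r\,h(\HH)$.

Let $\G\in T_i$, or let $\G\in T_0$ and $i=1$. The rows of $G_{(i)}$ lie in $\bigotimes_{j\ne i}U_j$, so
\begin{equation}\label{eq:flat}
\|\G_{x_i=a}\|_\infty\le(\mu r/n)^{(N-1)/2}\|\G_{x_i=a}\|_F .
\end{equation}
It follows that each coordinate tensor $e_x$ satisfies $p^{-1}\|P_Te_x\|_F^2\le(N+1)p^{-1}(\mu r/n)^{N-1}\le n^{-1/2}$. By Lemma~\ref{lem:tropp}(c) on $T$ and the scalar Chernoff bound, two events hold together with probability at least $1-1/n$:
\begin{itemize}
\item $p^{-1}\|\PO\G\|_F^2\ge\frac12\|\G\|_F^2$ for all $\G\in T$;
\item every fiber contains at most $d=Cnp\log n$ points of $\Omega$.
\end{itemize}

Take $\G$ and $i$ as in \eqref{eq:flat}, and let $j\ne i$. Unfold the slice $x_i=a$ of $p^{-1}\PO\G$ along mode $j$. The resulting matrix has at most $d$ nonzero entries in each column and at most $n^{N-3}d$ in each row. By Schur's test, its spectral norm is at most $dn^{(N-3)/2}$ times its largest absolute entry. Using \eqref{eq:flat} and placing these matrices side by side, we get
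\[
\|(p^{-1}\PO\G)_{(j)}\|_2\le C(\mu r)^{(N-1)/2}(\log n)\|\G\|_F .
\]
Apply this to the $N+1$ components of $\HH_T$. If $\PO\HH=0$, then
\[
\tfrac12\|\HH_T\|_F^2\le p^{-1}\|\PO\HH_T\|_F^2=-\ip{p^{-1}\PO\HH_T}{\HH_\perp}
\le C(\mu r)^{(N-1)/2}(\log n)\|\HH_T\|_F\|\HH_\perp\|_* .
\]
So $\|\HH\|_F\le C(\mu r)^{N/2}(\log n)h(\HH)$, and \eqref{eq:rank} completes the proof.
\end{IEEEproof}

\begin{thm}\label{thm:threshold}
(Sharp threshold for exact recovery by \eqref{eq:model}). Let $\B=\X^0\ne0$ be a fixed $\mu$-incoherent tensor of rank at most $(r,\dots,r)$. Suppose that $\mu r\le n^c$, $\sigma_{\max}\le\alpha\le\infty$ and $n^{-c}\le\epsilon\le1$. Each of the following holds with probability at least $1-n^{-c}$.
\begin{enumerate}
\item[(a)] If $p\le(1-\epsilon)p^*$, then $\X^0$ is not a solution of \eqref{eq:model}.
\item[(b)] If $p\ge(1+\epsilon)p^*$, then $\X^0$ is the unique solution of \eqref{eq:model}. More precisely,
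\begin{equation}\label{eq:sharp}
f'(\HH)\ge\gamma\|\HH\|_*\quad\text{whenever }\PO\HH=0,\qquad
\gamma=\frac\epsilon{C(\mu r)^{N/2+1}\log n}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{IEEEproof}
By \eqref{eq:range}, $1/n\le p^*\le\bar p\le4\mu r/n\le4\Gamma/n$.

(a) Choose $\HH$ with $\|\HH\|_s=1$ and $f'(\HH)=-\sqrt{p^*}$. Then $h(\HH)\le-\ip\Lambda\HH\le\sqrt{\bar p}$, so \eqref{eq:basic} gives $\|\HH\|_F\le2N\sqrt{\bar p}\le4N\sqrt{\Gamma p^*}$. The direction $\HH-\PO\HH$ preserves feasibility. We use the subadditivity of $f'$, then \eqref{eq:norms}, \eqref{eq:basic} and Lemma~\ref{lem:upper}. With probability at least $1-4\Gamma/\sqrt n$,
\begin{align*}
f'(\HH-\PO\HH)&\le-\sqrt{p^*}+(1+\sqrt{\bar p})\|\PO\HH\|_s\\
&\le\sqrt{p^*}\Big[-1+(1+\sqrt{\bar p})\big(\sqrt{1-\epsilon}+4N\sqrt\Gamma\,n^{-1/4}\big)\Big]<0 .
\end{align*}

(b) Enlarging $\Omega$ preserves \eqref{eq:sharp}, so we may assume $p=(1+\epsilon)p^*$. Then $1\le np\le8\Gamma\le L$. Put
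\[
t=\frac\epsilon{6\sqrt{\mu r}},\qquad g(\HH)=(1+t)\ip\Lambda\HH+h(\HH).
\]
Since $t\sqrt{\bar p}\le\epsilon\sqrt{p^*}/3$ and $1+\epsilon/3\le\sqrt{1+\epsilon}$,
\[
g(\HH)=f'(\HH)+t\ip\Lambda\HH\ge-(\sqrt{p^*}+t\sqrt{\bar p})\|\HH\|_s\ge-\sqrt p\,\|\HH\|_s .
\]
So $v=0$ in Theorem~\ref{thm:lower} for this $g$ and zero data. We check its two conditions.

For (G1), the ranges of $P_i$ and $P_{-i}$ contain $U_i$ and $V_i$. Lemma~\ref{lem:pinch}, applied to $Q_{U_i}H_{(i)}Q_{V_i}$, gives $h(\HH)\ge h(\bP\HH)+\off_\bP(\HH)$. Also $\bP\Lambda=\Lambda$.

For (G2), incoherence gives $\|(I-D_i)P_{U_i}\|_2^2\le L^{-5}\mu r\le L^{-4}$. Consequently
\[
\|Q_{U_i}D_iP_{U_i}\|_2\le L^{-2},\qquad \|P_{V_i}D_{-i}Q_{V_i}\|_2\le NL^{-2},\qquad \|\Lambda-\bD\Lambda\|_F\le2N\sqrt r\,L^{-2}.
\]
In $Q_{U_i}D_iH_{(i)}D_{-i}Q_{V_i}$, substitute
\[
H_{(i)}=Q_{U_i}H_{(i)}Q_{V_i}+P_{U_i}H_{(i)}+Q_{U_i}H_{(i)}P_{V_i}.
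\]
This shows $h(\bD\HH)\le h(\HH)+CL^{-2}\|\HH\|_*$. Hence $g(\bD\HH)\le g(\HH)+C\sqrt r\,L^{-2}\|\HH\|_*$, which implies (G2).

By Theorem~\ref{thm:lower} and homogeneity, with probability at least $1-1/L$ we have $g(\HH)\ge-CL^{-1}\|\HH\|_*$ whenever $\PO\HH=0$. On the event of Lemma~\ref{lem:inj}, it follows that
\[
(1+t)f'(\HH)=t\,h(\HH)+g(\HH)\ge\Big(\frac\epsilon{C(\mu r)^{N/2+1}\log n}-\frac CL\Big)\|\HH\|_* .
\]
The first term in parentheses is at least $\Gamma^{-N/2-2}/(C\log n)$, while $1/L=\Gamma^{-N-2}$. This proves \eqref{eq:sharp}. Uniqueness follows from $f(\X^0+\HH)\ge f(\X^0)+f'(\HH)$.
\end{IEEEproof}

\begin{myRem}\label{rem:single}
The sum of the trace norms can succeed where each summand fails. If a nonzero mode-$i$ fiber of $\X^0$ is entirely unobserved, setting it to zero strictly lowers both $\|X^0_{(i)}\|_*$ and $\|\X^0\|_F$. Unit vectors in $V_i$ have entries at most $(\mu r/n)^{(N-1)/2}$. So for $\mu r\le n^c$ there are at least $(n/(\mu r))^{N-1}\ge n$ nonzero mode-$i$ fibers. When $np\le\frac12\log n$, one of them is unobserved with probability tending to one, and the model that uses only the $i$-th unfolding fails. For bounded $\mu r$, Theorem~\ref{thm:threshold} needs only a bounded value of $np$. At that rate a constant fraction of the fibers in every mode contain no sample.
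\end{myRem}

\begin{cor}\label{cor:stable}
(Stable recovery). Let $\B$, $p$ and $\alpha$ satisfy the hypotheses of Theorem~\ref{thm:equiv}(b). Let $\X^0$ be $\mu$-incoherent of rank at most $(r,\dots,r)$, and let $p\ge(1+\epsilon)\bar p$ with $0<\epsilon\le1$. With probability at least $1-n^{-c}$,
\[
\|\widehat\X-\X^0\|_F\le\frac{6N\sqrt{np}}\epsilon\,\|\B-\X^0\|_F+n^{-c}\|\B\|_F .
\]
\end{cor}

\begin{IEEEproof}
Let $\HH=\X^\star-\X^0$. By \eqref{eq:basic}, $f(\X^\star)-f(\X^0)\ge h(\HH)-\sqrt{\bar p}\,\|\HH\|_s$. Comparing $\X^\star$ with $\X^0$ in \eqref{eq:eff} therefore gives
\[
h(\HH)+(\sqrt p-\sqrt{\bar p})\|\HH\|_s\le2\sqrt p\,\|\B-\X^0\|_s\le2\sqrt{np}\,\|\B-\X^0\|_F .
\]
Since $\sqrt p-\sqrt{\bar p}\ge\epsilon\sqrt{\bar p}/3$, the left side is at least $\epsilon\|\HH\|_F/(3N)$ by \eqref{eq:basic}. Now apply Theorem~\ref{thm:equiv}(b).
\end{IEEEproof}

\subsection{Linearized Bregman iteration}

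Let $\alpha<\infty$. Let $\operatorname{shrink}_i$ replace each singular value $\sigma$ of the $i$-th unfolding by $(\sigma-\alpha)_+$. We give each mode its own copy of the unknown. Starting from $\Z_1^0=\cdots=\Z_N^0=0$, iterate
\begin{equation}\label{eq:lb}
\Y_i^k=\operatorname{shrink}_i(\Z_i^k),\qquad \Y^k=\frac1N\sum_i\Y_i^k,\qquad
\Z_i^{k+1}=\Z_i^k+\Y^k-\Y_i^k+\PO(\X^0-\Y^k).
\end{equation}
This is a tensor form of the singular value thresholding algorithm \cite{ccs}. Lai and Yin \cite{lai} proved linear convergence for vectors from a growth condition on the dual function, and Sch\"opfer \cite{schopfer} treated matrices under a constraint qualification. We follow the same route, with \eqref{eq:sharp} supplying the constant.

\begin{thm}\label{thm:lb}
(Linear convergence of \eqref{eq:lb}). Let $\sigma_{\max}\le\alpha<\infty$ and $0<\gamma\le1$. Suppose that $f'(\HH)\ge\gamma\|\HH\|_F$ whenever $\PO\HH=0$, as is the case on the event of Theorem~\ref{thm:threshold}(b). Then for all $k\ge0$,
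\[
\|\Y^k-\X^0\|_F\le2\alpha\sqrt n\,e^{-\nu k},\qquad \nu=\frac{\gamma^2\sigma_{\min}}{72Nn\alpha}.
\]
\end{thm}

\begin{IEEEproof}
We work with tuples $\mathbf Z=(\Z_1,\dots,\Z_N)$ in the Euclidean norm, and write $\bar\Z$ for the average of a tuple. Let $\mathbb L=\{\mathbf Z:\PO\bar\Z=\bar\Z\}$, and let $\Phi(\mathbf Z)=\sum_i\phi_i(\Z_i)$ with
\[
\phi_i(\Z)=\tfrac12\|\operatorname{shrink}_i(\Z)\|_F^2-\ip{\X^0}\Z+\tfrac12\|\X^0\|_F^2+\alpha\|X^0_{(i)}\|_* .
\]
Each $\phi_i$ is convex with the $1$-Lipschitz gradient $\operatorname{shrink}_i(\Z)-\X^0$. The orthogonal projection onto $\mathbb L$ sends $\Z_i$ to $\Z_i-\bar\Z+\PO\bar\Z$. So \eqref{eq:lb} is gradient descent with step $1$ for the restriction of $\Phi$ to $\mathbb L$.

Let $\mathbb S$ be the set of tuples $\mathbf G$ for which the $i$-th unfolding of $\G_i$ lies in $X^0_{(i)}+\alpha\,\partial\|X^0_{(i)}\|_*$ for every $i$. Both $\Phi$ and $\nabla\Phi$ vanish on $\mathbb S$. The diameter of $\mathbb S$ and the norms of its elements are at most $2\alpha\sqrt{Nn}$.

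\emph{Growth away from $\mathbb S$.} Fix $i$ and work with $i$-th unfoldings. Let $M=X^0_{(i)}=\sum_l\sigma_lu_lv_l^\top$. Write $Z=Y+\alpha K$, where $Y$ is the shrunken matrix and $\|K\|_2\le1$. Then
\[
\phi_i(\Z)=\tfrac12\|Y-M\|_F^2+\alpha\sum_l\sigma_l(1-u_l^\top Kv_l).
\]
The matrix $K'=\sum_lu_lv_l^\top+Q_{U_i}KQ_{V_i}$ belongs to $\partial\|M\|_*$, and
\[
\|K-K'\|_F^2\le\sum_l\big(\|Kv_l-u_l\|^2+\|K^\top u_l-v_l\|^2\big)\le4\sum_l(1-u_l^\top Kv_l).
\]
Comparing $Z$ with $M+\alpha K'$ and summing over $i$ gives
\begin{equation}\label{eq:growth}
\dist(\mathbf Z,\mathbb S)^2\le\frac{8\alpha}{\sigma_{\min}}\Phi(\mathbf Z).
\end{equation}

\emph{Passing to $\mathbb S\cap\mathbb L$.} The function $\alpha f'$ is the support function of $\{\bar\G:\mathbf G\in\mathbb S\}$. By the hypothesis and separation, the image of this set under $I-\PO$ contains every tensor of Frobenius norm at most $\alpha\gamma$ that vanishes on $\Omega$.

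Let $\mathbf Z\in\mathbb L\setminus\mathbb S$, and let $\mathbf G\in\mathbb S$ be its nearest point, at distance $d$. Then $\|(I-\PO)\bar\G\|_F\le d$. So some $\mathbf G'\in\mathbb S$ satisfies $(I-\PO)\bar\G'=-(\alpha\gamma/d)(I-\PO)\bar\G$. The point $(\alpha\gamma\mathbf G+d\mathbf G')/(\alpha\gamma+d)$ lies in $\mathbb S\cap\mathbb L$, within $2\sqrt{Nn}\,d/\gamma$ of $\mathbf G$. Hence $\dist(\mathbf Z,\mathbb S\cap\mathbb L)\le3\sqrt{Nn}\,d/\gamma$. With \eqref{eq:growth},
\[
\Phi(\mathbf Z)\ge\nu\dist(\mathbf Z,\mathbb S\cap\mathbb L)^2\qquad\text{for all }\mathbf Z\in\mathbb L .
\]

\emph{Contraction.} Let $\mathbf Z^*\in\mathbb S\cap\mathbb L$. Convexity and the Lipschitz gradient give
\[
\ip{\nabla\Phi(\mathbf Z^k)}{\mathbf Z^k-\mathbf Z^*}\ge\Phi(\mathbf Z^k)+\tfrac12\|\nabla\Phi(\mathbf Z^k)\|^2 .
\]
Therefore $\|\mathbf Z^{k+1}-\mathbf Z^*\|^2\le\|\mathbf Z^k-\mathbf Z^*\|^2-2\Phi(\mathbf Z^k)$. The squared distance to $\mathbb S\cap\mathbb L$ starts at no more than $4\alpha^2Nn$, and each step multiplies it by at most $1-2\nu$. Finally, shrinkage is nonexpansive, so $\|\Y^k-\X^0\|_F\le N^{-1/2}\dist(\mathbf Z^k,\mathbb S\cap\mathbb L)$.
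\end{IEEEproof}

\section{Conclusion}

For large tensors of order at least three that are not too spiky, sampling at a rate near $1/n$ turns the trace norm model into a denoising problem with the penalty $\sqrt p\,\|\B-\X\|_s$. For incoherent tensors with $\mu r\le n^c$ and $\alpha\ge\sigma_{\max}$, this identifies the threshold for exact recovery and its dependence on $\alpha$. It also yields a stability bound and, for finite $\alpha$, linear convergence of a linearized Bregman iteration above the threshold.

The results are asymptotic. The exponent $c$ is small and $n_0(N)$ is large, and we have not tried to optimize either. We do not treat ranks proportional to $n$, or formats with a mode of bounded size such as color images. It is open whether the formula for $p^*$ remains correct for all $\mu r\le n^{1-\delta}$.

\end{document}
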